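# A Counting Proof of the Generalization Bounds for Cascade Classifiers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ludwig, Nunes, Ribeiro, and Premebida bounded the false positive rate (FP) and the true positive rate (TP) of a cascade classifier in terms of the Vapnik-Chervonenkis (VC) dimensions of its stages. This note gives a short, self-contained proof of those bounds, with the original constants, for independent and identically distributed examples and for fixed stage classes of finite VC dimension that satisfy a standard measurability condition. To rule out a deviation of $t$ examples, we draw $t$ further examples, ask that all of them fall in the deviating set, and count $t$-element subsets. The argument needs no symmetrization lemma, Hoeffding inequality, hypergeometric tail estimate, or moment generating function. We also prove that the published formula for the growth function of a cascade is an upper bound, which is all that the FP and TP bounds require. As an equality, that formula is false in general.**

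***Index Terms*—Cascade classifier, double counting, growth function, statistical learning, uniform convergence.**

## I. Introduction

A cascade accepts a pattern only when every one of its stages does, so that most negative patterns can be discarded cheaply [2]. Additional stages enlarge the hypothesis space, and with it the possible gap between training rates and true rates. The main theorem of [1], its Theorem 2, bounds this gap. For $l$ training examples, of which $n_n$ are negative, it states that

$$|FP-FP_{emp}|\le \frac1{n_n}+\sqrt{\frac{G_{casc}(2l)-\log\frac{\eta}{4}}{n_n}} \tag{1}$$

with probability at least $1-\eta$. Theorem 1 of [1] expresses $G_{casc}$ through the VC dimensions of the stages, and Theorem 3 is the counterpart of (1) for the TP.

The derivation in [1] quotes three results of Vapnik: a bound on the growth function, a symmetrization inequality, and a tail estimate for the difference between two half-samples. We assume none of them. In the setting of Section III, this note provides:

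1) a proof that $G_{casc}$ bounds the growth function of the cascade from above (Theorem 1);
2) a proof of (1) by one double count and Markov's inequality, valid for all cascades simultaneously and with $2n_n$ in place of $2l$ (Theorem 2);
3) the corresponding bound on the TP (Theorem 3).

Section II reviews earlier proofs and credits the ideas used here. Section III fixes the model, Section IV proves the theorems, and Section V concludes. Two elementary lemmas are proved in the Appendix.

## II. State of the Art

Uniform deviation bounds originate with Vapnik and Chervonenkis [3], who compared a sample of size $n$ with a second sample of the same size. Their bound on the probability of a deviation $\epsilon$ has the exponent $n\epsilon^2/8$. The constants in (1) correspond to the exponent $n(\epsilon-1/n)^2$ of Vapnik's later version [4, Ch. 4]. That proof uses the location of the binomial median to pass to the second sample, and then estimates a hypergeometric tail.

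Reaching this exponent is the delicate point, because the usual shortcuts lose it. For instance, Leboeuf, LeBlanc, and Marchand [5] obtain tight numerical bounds by inverting the hypergeometric tail. They observe that estimating this tail by Hoeffding's inequality, with two samples of equal size, leaves an extra factor $\sqrt2$ in front of the square root.

The passage to the second sample can instead be made by convexity, as done by Catoni [6] and, for relative deviations, by Portier [7]. The shortest route to the constants of (1) that we can assemble from the literature combines such a convexity step with Serfling's inequality for sampling without replacement [8], [9, Prop. 2.3]. That route still needs a martingale, Hoeffding's lemma, and the optimization of an exponential moment. The proof below dispenses with all of these, and with the convexity step.

The closest earlier argument is the factorial ghost identity of Hanneke and Kontorovich [10, Lemma 4.3]. It expresses the $t$th moment of the error of a support vector machine by counting held-out sets of $t$ examples that are all misclassified, and it concerns classifiers with no training error. Campi and Garatti [11] compute moments by a related count in scenario optimization. What we add is a reciprocal binomial weight, which handles sets that already contain training points, together with the choice of $t$ equal to the deviation being excluded. We have not found this argument in the literature.

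Three further debts should be recorded. Counting subsets in place of taking exponential moments is a known way to prove Chernoff's bound for a single event; see Linial and Luria [12]. The binomial ratio in our bound is the one in the two-sample formula of Gnedenko and Korolyuk [13], which suggested its form. Finally, Lemma 1 is the classical induction for the Sauer-Shelah lemma [14], [15] with a monotone weight carried along, and we claim no novelty for that method.

## III. Cascade Model

Stage $k$, for $k=1,\ldots,N_s$, chooses its acceptance region from a nonempty class $\mathcal A_k$ of measurable subsets of the input space. This class is fixed before the data are seen and has VC dimension at most $h_k<\infty$. A cascade with parameters $\alpha\in\Lambda$ accepts the set $A_\alpha=A_1\cap\cdots\cap A_{N_s}$, with $A_k\in\mathcal A_k$. Let $\mathcal A$ be the class of these intersections.

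Write $[m]=\{1,\ldots,m\}$. The *trace* of a set $A$ on a list $\mathbf x_1,\ldots,\mathbf x_m$ is $\{i\in[m]:\mathbf x_i\in A\}$. Let $N(m)$ be the largest number of distinct traces that $\mathcal A$ leaves on a list of $m$ points. The *growth function* is $G(m)=\log N(m)$, and it is nondecreasing.

To describe the formula of [1], put $M_{N_s+1}(m)=1$ and

$$M_k(m)=\sum_{i=0}^{\min(h_k,m)}\binom mi M_{k+1}(m-i). \tag{2}$$

Unrolling (2) shows that $N_{casc}(m):=M_1(m)$ is the nested sum in [1, eq. (16)], and $G_{casc}(m):=\log N_{casc}(m)$. The number $M_k(m)$ counts the tuples $(S_k,\ldots,S_{N_s})$ of pairwise disjoint subsets of $[m]$ with $|S_j|\le h_j$. It is therefore nondecreasing in $m$.

The $l$ training examples are drawn independently from a distribution $F(\mathbf x,y)$. We condition on their labels, so the $n_n$ negative examples are independent draws from $F(\cdot\mid y=-1)$. We define $FP(\alpha)=F(A_\alpha\mid y=-1)$, and $FP_{emp}(\alpha)$ is the fraction of the negative examples that lie in $A_\alpha$. The rates $TP(\alpha)$ and $TP_{emp}(\alpha)$ are defined likewise from the $n_p$ positive examples. Bounds that hold for every choice of labels also hold unconditionally.

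For measurability, we assume that, for each $m$ and each $B\subseteq[m]$, the lists on which $B$ is a trace of $\mathcal A$ form a measurable set. This holds for countable classes. It also holds for linear stages on measurable finite-dimensional features, where the condition is semialgebraic in the feature vectors. Probability bounds are understood to mean that the exceptional samples lie in a measurable set of at most the stated probability.

## IV. VC-Style Analysis by Counting

We first count the traces of a cascade, and then bound the deviations of its rates.

*Theorem 1:* For every $m$, we have $G(m)\le G_{casc}(m)$.

*Proof:* We show, by downward induction on $k$, that the intersections of stages $k,\ldots,N_s$ leave at most $M_k(m)$ traces on any list of $m$ points. For $k=N_s+1$ there are no stages and there is one trace.

Let $\mathcal F$ be the family of traces of stage $k$. Once $B\in\mathcal F$ is fixed, the later stages matter only on the points indexed by $B$, where they leave at most $M_{k+1}(|B|)$ traces. The total is thus at most $\sum_{B\in\mathcal F}M_{k+1}(|B|)$. By Lemma 1 of the Appendix and (2), this sum is at most $M_k(m)$. ■

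Theorem 1 of [1] is worded as an equality, which cannot hold in general. If every $h_k\ge1$, then $N_{casc}(1)=N_s+1$, whereas one point has at most two traces. The bounds on the FP and TP use only the inequality.

*Theorem 2:* Let $n_n\ge1$ and $0<\eta<1$. With probability at least $1-\eta$, every $\alpha\in\Lambda$ satisfies

$$|FP(\alpha)-FP_{emp}(\alpha)|\le\frac1{n_n}+\sqrt{\frac{G(2n_n)-\log\frac\eta4}{n_n}}. \tag{3}$$

Since $G(2n_n)\le G(2l)\le G_{casc}(2l)$, inequality (1) follows for any cascade selected from the data, including a minimizer of $FP_{emp}$.

*Proof:* Write $n=n_n$, let $\mathbf x_1,\ldots,\mathbf x_n$ be the negative examples, and let $P$ be their distribution. Fix an integer $t$ with $1\le t\le n$. Call the sample *deficient* if some $A\in\mathcal A$ contains at most $nP(A)-t$ of its points.

Draw $t$ further independent points $\mathbf x_{n+1},\ldots,\mathbf x_{n+t}$ from $P$. Give each trace $B$ of $\mathcal A$ on the extended list one unit of mass, shared equally among the $t$-element subsets of $B$. A $t$-element set $T\subseteq[n+t]$ then receives

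$$W_T=\sum_{\text{traces }B\supseteq T}\binom{|B|}{t}^{-1}.$$

The total mass is at most $N(n+t)$. Permuting the points preserves their joint distribution, so all the $W_T$ have the same expectation. For $T_0=\{n+1,\ldots,n+t\}$, this gives

$$E\,W_{T_0}\le N(n+t)\Big/\binom{n+t}{t}. \tag{4}$$

Now fix a deficient sample and a set $A$ that witnesses this. Let $p=P(A)$ and let $a$ be the number of sample points in $A$, so that $a+t\le np$. With probability $p^t$, all the new points fall in $A$. In that case the trace of $A$ contains $T_0$ and has $a+t$ elements. Since $0<a+t-j\le np-j\le p(n-j)$ for $0\le j<t$, we obtain

$$E\,[W_{T_0}\mid \mathbf x_1,\ldots,\mathbf x_n]\ \ge\ \frac{p^t}{\binom{a+t}{t}}\ =\ t!\prod_{j=0}^{t-1}\frac{p}{a+t-j}\ \ge\ \frac1{\binom nt}. \tag{5}$$

By (4), (5), and Markov's inequality, the sample is deficient with probability at most $N(n+t)\binom nt/\binom{n+t}t$.

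The same argument applies to the complements of the sets in $\mathcal A$, which have equally many traces. This covers deviations of the other sign, so

$$\Pr\left\{\exists\alpha:\ |FP(\alpha)-FP_{emp}(\alpha)|\ge\frac tn\right\}\le 2N(n+t)\,\frac{\binom nt}{\binom{n+t}t}. \tag{6}$$

It remains to choose $t$. Put $L=G(2n)-\log(\eta/4)$ and $t=\lceil\sqrt{nL}\,\rceil$, so that $t/n$ is at most the right-hand side of (3). If $t>n$, then (3) is trivial. Otherwise, Lemma 2 of the Appendix bounds the right-hand side of (6) by

$$2N(2n)\,e^{1/2-L}=\frac{\sqrt e}{2}\,\eta<\eta. \qquad ■$$

*Theorem 3:* Let $n_p\ge1$ and $0<\eta<1$. With probability at least $1-\eta$, every $\alpha\in\Lambda$ satisfies

$$|TP(\alpha)-TP_{emp}(\alpha)|\le\frac1{n_p}+\sqrt{\frac{G(2n_p)-\log\frac\eta4}{n_p}}. \tag{7}$$

In particular, (7) holds with $G_{casc}(2l)$ in place of $G(2n_p)$.

*Proof:* Repeat the proof of Theorem 2 with the positive examples and $P=F(\cdot\mid y=+1)$. ■

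Theorems 2 and 3 hold together with probability at least $1-2\eta$. As they are uniform in $\alpha$, they cover at once all threshold settings allowed by the stage classes, as needed for the enveloping receiver operating curve of [1].

## V. Conclusion

The FP and TP bounds of [1] follow from comparing two estimates of one quantity, the mass received by $t$ new examples. Symmetry bounds its mean from above, and a deviation of $t$ examples bounds its conditional mean from below. The term $1/n_n$ in (1) is just the cost of rounding $t$ to an integer. The cascade structure enters only through Theorem 1, so inequality (6) holds for any class of sets that meets the measurability condition. It evaluates the growth function at $n+t$ points, where the two-sample argument needs $2n$.

## Appendix

This appendix proves the two lemmas used in Section IV. A family $\mathcal F$ *shatters* a set $S$ if every subset of $S$ has the form $B\cap S$ with $B\in\mathcal F$. The traces of a class of VC dimension at most $h$ shatter no set of more than $h$ indices.

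*Lemma 1:* Let $h\ge0$ be an integer, and let $\mathcal F$ be a family of subsets of $[m]$ that shatters no set of more than $h$ elements. For every nonnegative nondecreasing function $g$ on $\{0,\ldots,m\}$,

$$\sum_{B\in\mathcal F}g(|B|)\le\sum_{i=0}^{\min(h,m)}\binom mi g(m-i). \tag{8}$$

*Proof:* We use induction on $m$. If $m=0$ or $h=0$, then $\mathcal F$ has at most one member and (8) is clear. Otherwise, define two families of subsets of $[m-1]$:

$$\mathcal F_0=\{B\setminus\{m\}:B\in\mathcal F\},\qquad \mathcal F_1=\{B\subseteq[m-1]:B\in\mathcal F,\ B\cup\{m\}\in\mathcal F\}.$$

The first shatters no set of more than $h$ elements. The second shatters no set of more than $h-1$ elements, because $\mathcal F$ shatters $S\cup\{m\}$ whenever $\mathcal F_1$ shatters $S$. The monotonicity of $g$, followed by the induction hypothesis, gives

$$\begin{aligned}\sum_{B\in\mathcal F}g(|B|)&\le\sum_{B\in\mathcal F_0}g(|B|+1)+\sum_{B\in\mathcal F_1}g(|B|)\\&\le\sum_{i\le h}\binom{m-1}{i}g(m-i)+\sum_{i\le h-1}\binom{m-1}{i}g(m-1-i),\end{aligned}$$

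where terms with a vanishing binomial coefficient are omitted. By Pascal's rule, the last line equals the right-hand side of (8). ■

*Lemma 2:* For integers $1\le t\le n$, we have $\binom nt/\binom{n+t}t\le e^{1/2-t^2/n}$.

*Proof:* Put $u_j=(2j-1)/(2n+1)$. For $0\le u<1$, we have $\log\frac{1+u}{1-u}=2(u+u^3/3+\cdots)\ge2u$. Therefore

$$\frac{\binom nt}{\binom{n+t}t}=\prod_{j=1}^t\frac{n+1-j}{n+j}=\prod_{j=1}^t\frac{1-u_j}{1+u_j}\le\exp\left(-\frac{2t^2}{2n+1}\right).$$

Finally, $\frac{t^2}{n}-\frac{2t^2}{2n+1}=\frac{t^2}{n(2n+1)}<\frac12$. ■
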